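\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Scale Cascades in Log-Truncated Mixture Regression\\ under Infinite-Mean Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

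\begin{abstract}
The log-truncated likelihood of Zhang and Hao fits a mixture of regressions with a
light-tailed density whose location score grows logarithmically. We determine the
asymptotic form of all fixed points of its EM algorithm when the errors have tail index
$a\le1$ and the scales are not bounded above. The fitted components sort the observations
by magnitude, and their scales form a tower of exponentials. For $a<1$, the effective
weights at every local maximum with $m$ components are asymptotic to
$1,\ 1/L_{m-1},\ \ldots,\ 1/(L_{m-1}\cdots L_1)$, where $L_r$ is the $r$-fold iterated
logarithm of the sample size. These weights do not depend on the true mixture, the tail
index, the tail constant or the shape parameter. A second explicit law holds for Cauchy
tails. Under smooth symmetric errors, all regression lines except the widest converge to
the average of the true lines. The widest does so in probability if and only if
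$a>2-\sqrt2$, which is therefore also the exact consistency threshold for a single
regression with estimated scale. A floor on the weights and a large fixed cap on the scales
do not prevent the lines from merging. For a general response law, the condition
$\E|Y|\log(1+|Y|)<\infty$ is necessary and sufficient for some fitted scale to stay bounded.
\end{abstract}

\medskip
\noindent\textbf{MSC2020 subject classifications:} Primary 62F35, 62F12; secondary 62H30,
62J05, 62G32.

\section{Introduction}\label{sec:intro}

A mixture of regressions is fitted in order to separate a sample into groups with different
regression lines. Heavy-tailed errors compete with this purpose, because a component can
also raise the likelihood by covering extreme responses. Common remedies are to use a robust
component density or to leave a spare component for the outliers; both are discussed by
\citet{peel2000} and \citet{hennig2004}. \citet{zhanghao2026} recently built such a density
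from the score of \citet{catoni2012} and \citet{chen2021}. They proposed it for errors as
heavy as the Cauchy law, and they estimate each scale by likelihood within a generalized EM
(GEM) algorithm. Their statistical rate, obtained by the method of \citet{balakrishnan2017},
assumes that the light-tailed working model is correct.

Two lines of work bear on what such a fit does under heavy tails. The first concerns
misspecified clustering. \citet{coretto2025} prove that a constrained mixture maximum
likelihood estimator converges to its population version when the expected log-likelihood
is finite. \citet{hennig2004} fixes the sample and sends added points to infinity, and finds
that $r$ points can break down $r$ components. \citet{blanchard2025} show that $k$-means can
be inconsistent under infinite variance, because a few extremes capture a cluster.
\citet{chen2020} describe all local optima of a population likelihood, for Gaussian location
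mixtures with Gaussian data. The second line concerns Catoni-type estimation with an unknown
scale. There \citet{li2025} obtain deviation bounds for a single regression from a different
pair of estimating equations, under more than two moments. We know of no earlier description
of the stationary points of a mixture likelihood whose expectation is $-\infty$, and of no
exact consistency threshold for a Catoni-type estimator with a likelihood-based scale.

This paper supplies both for the log-truncated likelihood. The question comes from a feature
of that construction. Its location score
\[
\psi(u)=\sign(u)\log(1+|u|+|u|^\beta/\beta)
\]
is integrable under every power tail, but its scale score $u\psi(u)-1$ grows faster than
linearly. When the errors have no mean, does the regression block still protect the fit?
One might expect a single wide component to absorb the tail and leave the others to estimate
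the lines. We prove that the tail uses up every component, however many are fitted.

\paragraph{Interpretation.}
The following heuristic is not used in the proofs. Let the tail index be $a<1$ and put
$\kappa=1/a-1$. Give the most extreme fraction $q$ of the sample to a wide component. Its
scale must be about $n^\kappa$. The remaining observations still have a power tail, cut off
at $q^{-1/a}$, and need a scale of about $q^{-\kappa}$. The negative log-likelihood per
observation is then roughly $\kappa\{q\log n+\log(1/q)\}$, which is least at $q=1/\log n$.
So the narrow component faces the original problem with $n$ replaced by $\log n$, and each
further component removes only one more exponential. Approximating a power tail by light
tails on successive scales is an old device \citep{feldmann1998}. Here the likelihood
equations force such an arrangement and fix its spacing.

The paper makes three contributions.
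\begin{enumerate}
\item \textbf{A sharp moment condition.} If $\E|Y|\log(1+|Y|)$ is finite, very wide
components carry little weight. If it is infinite, all scales at all fixed points diverge;
see Theorem~\ref{thm:moment}.
\item \textbf{A classification of the fixed points.} For $a\le1$ we find the effective
weights and scales of every fixed point, and we show that every local maximum uses the
longest possible cascade; see Theorem~\ref{thm:cascade}. No assumption is made on
initialization, separation or symmetry.
\item \textbf{Limits of the regression coefficients.} Under symmetric errors the fitted lines
merge, and this persists under the compact constraints of \citet{zhanghao2026} when the scale
cap is large; see Theorem~\ref{thm:merge}. Without a cap, the widest line has a phase
transition at $a=2-\sqrt2$; see Theorem~\ref{thm:critical}.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:lik} recalls the likelihood. Section~\ref{sec:gem} defines the fixed points
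and gives the moment condition. Section~\ref{sec:theory} states the asymptotic theory,
Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conc} concludes. The
appendices contain the proofs.

\section{The log-truncated likelihood}\label{sec:lik}

\subsection{The location and scale scores}

Fix $\beta\in(1,2]$, let $\psi$ be as above, and define the even functions
\[
A(u)=\int_0^{|u|}\psi(t)\,dt,\qquad h(u)=u\psi(u).
\]
The working error density with scale $\alpha$ is a constant multiple of
$\alpha^{-1}\exp\{-A(\cdot/\alpha)\}$. The next lemma, proved in Appendix~\ref{app:moment},
is used throughout.

\begin{lemma}\label{lem:score}
The score $\psi$ is continuously differentiable, with $\psi'(0)=1$ and $0<\psi'\le2$. In
particular $A$ is convex. For $u\ge0$ and $t\ge1$,
\[
u\psi'(u)\le2\psi(u),\qquad \psi(u)\le2\log(1+u),\qquad uh'(u)\le3h(u),\qquad h(tu)\le t^3h(u).
\]
Moreover $\psi^4\le Ch$ for a constant $C$. As $u\to\infty$, $\psi(u)\sim\beta\log u$ and
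$A(u)\sim h(u)\sim\beta u\log u$.
\end{lemma}

\subsection{The working mixture model}

Let $(X_j,Y_j)$, $j\ge1$, be i.i.d.\ copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, where
$\|X\|\le K$ for a constant $K$. Write $P$ for their law and $P_n$ for the empirical law of
the first $n$. For a measure $Q$ we write $Q\phi=\int\phi\,dQ$ and
$Q[\phi;S]=\int_S\phi\,dQ$. The parameter $\Theta=(\pi_i,b_i,\alpha_i)_{i\le m}$ ranges over
\[
\Omega=\Bigl\{\pi_i\ge\pi_{\min},\ \textstyle\sum_i\pi_i=1,\ \|b_i\|\le B,\
\alpha_{\min}\le\alpha_i\le\alpha_{\max}\Bigr\},
\]
where $0\le\pi_{\min}<1/m$ and $0<\alpha_{\min}<\alpha_{\max}\le\infty$. This is the space of
\citet{zhanghao2026}, except that we also allow $\pi_{\min}=0$ and $\alpha_{\max}=\infty$.
The latter means that all finite scales above $\alpha_{\min}$ are admissible. Put $R=KB$ and
\[
u_i=\frac{y-x^\top b_i}{\alpha_i},\quad f_i=\frac{e^{-A(u_i)}}{\alpha_i},\quad
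f_\Theta=\sum_i\pi_if_i,\quad w_i=\frac{\pi_if_i}{f_\Theta},\quad q_i=P_nw_i .
\]
Up to an additive constant the log-likelihood is $nP_n\log f_\Theta$. The $w_i$ are the
responsibilities, and we call $q_i$ the \emph{effective weight} of component $i$.

\section{Fixed points of the GEM algorithm}\label{sec:gem}

\subsection{The stationarity equations}

A \emph{fixed point} is a parameter in $\Omega$, with positive weights, that the exact
weight, regression and scale updates all leave unchanged. It satisfies, for each $i$,
\begin{gather}
\pi_i=\max\{\pi_{\min},q_i/\lambda\},\label{eq:pi}\\
\langle P_nw_iX\psi(u_i),\,b-b_i\rangle\le0\quad\text{whenever }\|b\|\le B,\label{eq:b}\\
P_nw_ih(u_i)\le q_i\ \text{ if }\alpha_i<\alpha_{\max},\qquad
P_nw_ih(u_i)\ge q_i\ \text{ if }\alpha_i>\alpha_{\min},\label{eq:alpha}
\end{gather}
where $\lambda\ge1$ normalizes the weights; see \citet[Section 3]{zhanghao2026}. These are
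also the first-order conditions for a constrained maximum of the likelihood, and they are
all that we use. Thus every local maximizer with positive weights is covered.

The \emph{order} of a fixed point is the number $k\le m$ of distinct pairs $(b_i,\alpha_i)$.
We merge identical components by adding their weights, and we label the result so that
\[
\alpha_1\le\cdots\le\alpha_k .
\]
Merging preserves \eqref{eq:b}, \eqref{eq:alpha} and the following consequence of
\eqref{eq:pi}:
\begin{equation}\label{eq:W}
\pi_i=q_i\ \text{ if }\pi_{\min}=0,\qquad \pi_i\ge\pi_{\min}\ \text{ otherwise};
\qquad\text{hence } q_i\le C\pi_i .
\end{equation}

A \emph{sequence of fixed points} may be taken along any sample sizes $n\to\infty$. The null
sets below do not depend on the sequence, so the almost sure limits are uniform over fixed
points. The constants $m,\beta,B,\pi_{\min},\alpha_{\min}$ are fixed. The notation
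$\alpha_{\max}\to\infty$ allows any rate and includes $\alpha_{\max}=\infty$.

\subsection{The moment condition for bounded scales}

\begin{theorem}[Moment dichotomy]\label{thm:moment}
The following hold almost surely.
\begin{enumerate}
\item[(a)] If $\E|Y|\log(1+|Y|)<\infty$, then every sequence of fixed points, with arbitrary
caps $\alpha_{\max}$, satisfies
\[
\lim_{t\to\infty}\limsup_{n\to\infty}\sum_{i:\,\alpha_i\ge t}q_i=0 .
\]
In particular $\alpha_1$ is bounded.
\item[(b)] If $\E|Y|\log(1+|Y|)=\infty$, then every sequence of fixed points with
$\alpha_{\max}\to\infty$ satisfies $\alpha_1\to\infty$ and $\max_iP_n|w_i-q_i|\to0$.
\end{enumerate}
\end{theorem}

In case (b), almost all observations receive almost the same responsibilities, so the fit
carries no clustering information about the bulk of the sample. The proof is in
Appendix~\ref{app:moment}.

\section{Asymptotic theory for the fixed points}\label{sec:theory}

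We now describe the divergence in Theorem~\ref{thm:moment}(b) for power tails.

\begin{assumption}[Power-tailed mixture regression]\label{ass:tail}
We have $Y=X^\top b^\star_Z+\eps$, where $X$, $Z$ and $\eps$ are independent. The label $Z$
takes finitely many values, with probabilities $\pi_r^\star$, and $\|b_r^\star\|<B$. The
matrix $\Sigma=\E XX^\top$ is positive definite. For some $c>0$ and $0<a\le1$,
\[
\mathbb P(|\eps|>t)\sim ct^{-a}\qquad(t\to\infty).
\]
\end{assumption}

The true number of lines need not equal $m$. Let $L_1=\log n$, $L_{r+1}=\log L_r$ and
$\kappa=1/a-1$. Empty products equal one.

\begin{theorem}[The scale cascade]\label{thm:cascade}
Suppose that Assumption~\ref{ass:tail} holds and $\alpha_{\max}=\infty$. Almost surely, the
following statements hold.
\begin{enumerate}
\item[(a)] If $a<1$, every sequence of fixed points of order $k$ satisfies
\[
q_i\sim\prod_{r=k-i+1}^{k-1}\frac1{L_r}\quad(i\le k),\qquad
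\alpha_i\sim\frac\beta\kappa\Bigl(\frac c{q_i}\Bigr)^{1/a}L_{k-i}^{\kappa}\,L_{k-i+1}\quad(i<k),
\]
and
\[
\alpha_k\sim\frac{\beta\log n}{nq_k}\sum_{j=1}^n|Y_j|=n^{\kappa+o(1)} .
\]
\item[(b)] If $a=1$, every sequence of fixed points of order $k$ satisfies
\[
q_i\sim\prod_{r=2(k-i)+2}^{2k-1}\frac1{L_r}\quad(i\le k),\qquad
\alpha_i\sim\frac{c\beta}{2q_i}\,L_{2(k-i)+1}^2\quad(i<k),
\]
and $\alpha_k=(\log n)^{2+o(1)}$.
\item[(c)] For all large $n$, every local maximizer of the likelihood with positive weights
has order $m$. Global maximizers exist, and for large $n$ they all have positive weights.
\end{enumerate}
\end{theorem}

If $\pi_{\min}=0$, the $q_i$ are the fitted mixing weights. If $\pi_{\min}>0$ and $k=m$, then
\eqref{eq:pi} gives $\pi_2=\cdots=\pi_m=\pi_{\min}$ for large $n$. The floor then changes the
reported weights, but the effective weights and the scales follow the same law.

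The proof is in Appendix~\ref{app:cascade}. Its main step shows that two distinct components
cannot have comparable scales. Between two such components, the logarithm of the gradient
function of \citet{lindsay1983} would be convex in the log-scale and concave in the
coefficients. The convexity comes from the heavy tail. The concavity comes from
$\psi^2=o(h)$, that is, from the log-truncation itself.

To identify the limits of the coefficients we add symmetry and smoothness.

\begin{assumption}[Smooth symmetric errors]\label{ass:sym}
The error has an even, twice continuously differentiable density $g$ such that
$g(t)\le C(1+|t|)^{-a-1}$ and $|g''(t)|\le C(1+|t|)^{-a-3}$.
\end{assumption}

Both assumptions allow the Student law with $a$ degrees of freedom, including the Cauchy law.
Let $\bar b=\sum_r\pi_r^\star b_r^\star$.

\begin{theorem}[Merging of the regression lines]\label{thm:merge}
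Under Assumptions~\ref{ass:tail} and~\ref{ass:sym}, the following hold almost surely.
\begin{enumerate}
\item[(a)] Let $\alpha_{\max}=\infty$. Every sequence of fixed points of order $k$ satisfies
$b_i\to\bar b$ for $i<k$. If $a=1$, then also $b_k\to\bar b$.
\item[(b)] Let $\pi_{\min}>0$, and let $\mathcal F_n(M)$ be the set of fixed points for the
finite cap $\alpha_{\max}=M$. Then
\[
\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \sup_{\Theta\in\mathcal F_n(M)}\ \max_i\|b_i-\bar b\|=0 .
\]
\end{enumerate}
\end{theorem}

Part (b) concerns the estimator of \citet{zhanghao2026} with fixed $\beta$ and all of its
constraints. If the true lines are not all equal and the fixed cap is large enough, no
sequence of fixed points estimates them consistently. Part (a) leaves open the widest
component when $a<1$.

\begin{theorem}[The critical tail index]\label{thm:critical}
Suppose that Assumptions~\ref{ass:tail} and~\ref{ass:sym} hold, $a<1$ and
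$\alpha_{\max}=\infty$. Take a measurable choice of fixed point whose order is almost surely
$k$ for all large $n$, for example a maximum likelihood estimator with $k=m$.
\begin{enumerate}
\item[(a)] If $a>2-\sqrt2$, then $b_k\to\bar b$ in probability.
\item[(b)] If $a\le2-\sqrt2$, then $b_k$ converges in distribution to $BG/\|G\|$, where
$G\sim N(0,\Sigma)$.
\item[(c)] If $a>2-\sqrt2$, $m=1$ and there is a single true line $b^\star$, then
\[
\sqrt n\,\alpha_1^{a/2-1}(b_1-b^\star)\Rightarrow N(0,cV\Sigma^{-1}),\qquad
V=a\int_0^\infty\psi(t)^2t^{-a-1}\,dt,
\]
and $\|b_1-b^\star\|$ has exact order $n^{(a^2-4a+2)/(2a)}(\log n)^{1-a/2}$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}[Interpretation]
At a large scale $\alpha$, the location equation has a sampling error of order
$\alpha^{1-a/2}n^{-1/2}$. This tends to zero for every fixed $\alpha$ and every $a>0$. The
likelihood chooses $\alpha=n^{\kappa+o(1)}$, and $\kappa(1-a/2)=1/2$ at $a=2-\sqrt2$. The
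limit in (b) does not involve the true coefficients at all.
Theorems~\ref{thm:merge} and~\ref{thm:critical} are proved in Appendix~\ref{app:coef}.
\end{remark}

\section{Examples}\label{sec:examples}

Table~\ref{tab:ex} specializes the theorems to Student errors and the default shape
$\beta=2$. Its entries are asymptotic formulas and involve no simulation.

\begin{table}[htbp]
\centering
\caption{Asymptotic form of the local maximizers with positive weights, for $\beta=2$ and
$\alpha_{\max}=\infty$.}
\label{tab:ex}
\small
\begin{tabular}{ccccc}
\toprule
$a$ & $m$ & Effective weights & Scales & Coefficient limits\\
\midrule
$1$ & 2 & $1,\ 1/(L_2L_3)$ & $cL_3^2,\ L_1^{2+o(1)}$ & $\bar b,\ \bar b$\\
$2/3$ & 2 & $1,\ 1/L_1$ & $4c^{3/2}L_1^{1/2}L_2,\ n^{1/2+o(1)}$ & $\bar b,\ \bar b$\\
$1/2$ & 2 & $1,\ 1/L_1$ & $2c^2L_1L_2,\ n^{1+o(1)}$ & $\bar b,\ BG/\|G\|$\\
$1/2$ & 3 & $1,\ 1/L_2,\ 1/(L_1L_2)$ & $2c^2L_2L_3,\ 2c^2L_1L_2^3,\ n^{1+o(1)}$
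 & $\bar b,\ \bar b,\ BG/\|G\|$\\
\bottomrule
\end{tabular}
\end{table}

\citet{zhanghao2026} simulate the lines $(1,1)$ and $(-1,-1)$ with weights $1/4$ and $3/4$.
With bounded covariates and Cauchy errors, both fitted lines tend to $(-1/2,-1/2)$. This does
not conflict with their experiments, whose error laws all have finite means. The table also
shows that the breakdown can be very slow. In the Cauchy row the narrow scale grows like
$(\log\log\log n)^2$, so the formulas should not be read as numerical approximations at
ordinary sample sizes.

\section{Conclusions}\label{sec:conc}

The robustness of the log-truncated likelihood is limited by its scale equation. Beyond the
$|Y|\log|Y|$ moment condition all fitted scales diverge, and under power tails the components
form an explicit cascade. A spare component slows the growth of the smallest scale by one
logarithm, or by two under Cauchy tails, but does not stop it. For a single regression the
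logarithmic score retains consistency down to the tail index $2-\sqrt2$.

The results assume bounded covariates, bounded coefficients and a fixed shape parameter. They
concern fixed points and say nothing about iterations that are stopped early. They suggest
that under very heavy tails the scale cap acts as a statistical tuning parameter, and that it
should be chosen on the scale of the bulk of the data.

\appendix

\section{Proofs of Lemma~\ref{lem:score} and Theorem~\ref{thm:moment}}\label{app:moment}

In all proofs, $C$ and $c'$ are positive constants that do not depend on $n$ and may change
from line to line. Statements about functions of $(x,y)$ are uniform over $\|x\|\le K$.

\begin{proof}[Proof of Lemma~\ref{lem:score}]
For $u\ge0$ put $v=u+u^\beta/\beta$. Then $\psi'(u)=(1+u^{\beta-1})/(1+v)\in(0,2]$, and
$u\psi'(u)\le\beta v/(1+v)\le2\log(1+v)$. Hence $uh'\le3h$, which integrates to
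$h(tu)\le t^3h(u)$. Also $1+v\le(1+u)^2$. The equivalents at infinity follow from
$\log(1+v)\sim\beta\log u$. Finally, $\psi^4/h$ is continuous on $(0,\infty)$ and tends to
zero at both ends.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
(a) For each integer $t>\alpha_{\min}$, \eqref{eq:alpha} and the strong law give
\[
\sum_{i:\,\alpha_i\ge t}q_i\le\sum_{i:\,\alpha_i\ge t}P_nw_ih(u_i)
\le P_nh\Bigl(\frac{|Y|+R}t\Bigr)\longrightarrow\E h\Bigl(\frac{|Y|+R}t\Bigr).
\]
The right side tends to zero as $t\to\infty$, by dominated convergence.

(b) Suppose that $\alpha_1\not\to\infty$. Pass to a subsequence along which $k$ is constant,
the weights converge, $\alpha_i\le M$ for $i$ in a nonempty set $I$, and $\alpha_i\to\infty$
for $i\notin I$. Here $M$ is an integer.

If $\sum_{i\in I}\pi_i\to0$, then $\sup f_\Theta\le\sum_i\pi_i/\alpha_i\to0$. For $i\in I$ we
have $P_nf_i\ge c'$, so $q_i/\pi_i=P_n(f_i/f_\Theta)\to\infty$. This contradicts
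\eqref{eq:W}. Hence $\sum_{i\in I}\pi_i\ge c'$, and so $\sum_{i\in I}w_i\to1$ uniformly on
$\{|y|\le t\}$ for each integer $t$. For $i\in I$ we eventually have
$\alpha_i<\alpha_{\max}$. By \eqref{eq:alpha},
\[
1\ge\sum_{i\in I}P_nw_ih(u_i)\ge(1-o(1))\,P_n\bigl[h\{(|Y|-R)_+/M\};\,|Y|\le t\bigr].
\]
Letting $n\to\infty$ and then $t\to\infty$ contradicts $\E|Y|\log(1+|Y|)=\infty$. Only
countably many strong laws were used, and none depends on the fixed points.

Thus $\alpha_1\to\infty$. It follows that $w_i-(\pi_i/\alpha_i)/\sum_l(\pi_l/\alpha_l)\to0$
uniformly on bounded sets. Since $(P_n)$ is tight, $P_n|w_i-q_i|\to0$.
\end{proof}

\section{Empirical tail estimates}\label{app:tail}

Assumption~\ref{ass:tail} is in force from now on. Since $Y-\eps$ is bounded and $X$ is
independent of $\eps$, we have $P(|Y|>t)\sim ct^{-a}$ and
$P[XX^\top;|Y|>t]=ct^{-a}\{\Sigma+o(1)\}$. We work on an event of probability one on which
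Theorem~\ref{thm:moment}(b) and the following statements hold.
\begin{enumerate}
\item[(E1)] For large $n$ and all real $t$, both $|(P_n-P)(|Y|>t)|$ and
$\|(P_n-P)[XX^\top;|Y|>t]\|$ are at most $n^{-1/3}$.
\item[(E2)] We have $\max_{j\le n}|Y_j|=n^{1/a+o(1)}$, and
$\sum_{j\le n}|Y_j|^r\le n^{r/a+o(1)}$ for each rational $r>a$. If $a=1$, then
$\sum_{j\le n}|Y_j|\le n(\log n)^{1+o(1)}$.
\end{enumerate}
Statement (E1) follows from the Vapnik--Chervonenkis inequality and the Borel--Cantelli
lemma, and the latter also gives the size of the maximum. The sums are bounded by a theorem
of \citet{feller1946}: if $\xi_j\ge0$ are i.i.d.\ with infinite mean, $t_n/n$ is increasing
and $\sum_n\mathbb P(\xi_1\ge t_n)<\infty$, then $\sum_{j\le n}\xi_j=o(t_n)$ almost surely.

By (E1), whenever $t\to\infty$ and $t=n^{o(1)}$,
\begin{equation}\label{eq:tail}
P_n(|Y|>t)\sim ct^{-a},\qquad P_n[XX^\top;|Y|>t]=ct^{-a}\{\Sigma+o(1)\}.
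\end{equation}
Define $J(z)=a\int_1^zh(t)t^{-a-1}dt$. By Lemma~\ref{lem:score}, as $z\to\infty$,
\begin{equation}\label{eq:J}
J(z)\sim\kappa^{-1}z^{-a}A(z)\quad(a<1),\qquad J(z)\sim\tfrac12\beta\log^2z\quad(a=1).
\end{equation}

\begin{lemma}\label{lem:trunc}
Let $u=(y-x^\top b)/\alpha$, where $\|b\|\le B$ and $\alpha\to\infty$. Then
$P_n\min(u^2,1)\le C\alpha^{-a}+n^{-1/3}$. If also $z\to\infty$ and $\alpha z=n^{o(1)}$, then
\[
P_n[h(u);|u|\le z]\sim P_n[h(u);1<|u|\le z]\sim c\alpha^{-a}J(z).
\]
\end{lemma}

\begin{proof}
Put $F(t)=P_n(|u|>t)$. By (E1), $F(t)\le C(\alpha t)^{-a}+n^{-1/3}$ for all $t>0$.
Integration against $2t\,dt$ over $(0,1)$ gives the first claim. Under the further
conditions, \eqref{eq:tail} gives $F(t)\sim c(\alpha t)^{-a}$ uniformly on $[1,z]$. Insert
this in
\[
P_n[h(u);1<|u|\le z]=h(1)F(1)-h(z)F(z)+\int_1^zh'(t)F(t)\,dt .
\]
Each of the three terms is $O(\alpha^{-a}J(z))$, and their leading parts add up to
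$c\alpha^{-a}J(z)$. The set $\{|u|\le1\}$ contributes $O(\alpha^{-a})$, since $h(u)\le2u^2$.
This is negligible because $J(z)\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cascade}}\label{app:cascade}

Consider a sequence of fixed points of order $k$ with $\alpha_{\max}\to\infty$. Finite caps
are included for use in Appendix~\ref{app:coef}. By Theorem~\ref{thm:moment}(b), all scales
tend to infinity. It suffices to prove each limit along a subsequence of an arbitrary
subsequence, so we assume that all ratios $\alpha_l/\alpha_i$ converge in $[0,\infty]$.

\subsection{Distinct components have incomparable scales}

Let $\mu=f_\Theta^{-1}P_n$. For $\|b\|\le B$ and $s\in\mathbb R$, put $u=e^{-s}(y-x^\top b)$
and
\[
D=\mu e^{-A(u)},\qquad Q=D^{-1}e^{-A(u)}\mu,\qquad \Phi(b,s)=\log D-s .
\]
Here $D$ is a number and $Q$ is a probability measure. Differentiation gives
\begin{equation}\label{eq:derivs}
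\begin{aligned}
\partial_s\Phi&=Qh(u)-1,&\quad \partial_s^2\Phi&=\Var_Qh(u)-Q[uh'(u)],\\
\nabla_b\Phi&=e^{-s}Q[X\psi(u)],&\quad
\nabla_b^2\Phi&=e^{-2s}\bigl\{\Cov_Q(X\psi(u))-Q[XX^\top\psi'(u)]\bigr\}.
\end{aligned}
\end{equation}
At $(b_i,\log\alpha_i)$ we have $D=D_i:=\alpha_iq_i/\pi_i$ and $Q=Q_i:=q_i^{-1}w_iP_n$. If
$\alpha_i<\alpha_{\max}$, then \eqref{eq:alpha} says that $Q_ih(u_i)=1$.

Call component $l$ \emph{concentrated} if $|Y|/\alpha_l\to0$ in $Q_l$-probability and
$Q_lXX^\top\to\Sigma$. If such a component has $Q_lh(u_l)=1$, bounded convergence gives
\begin{equation}\label{eq:escape}
Q_l[h(u_l);|u_l|>M]\to1\quad\text{for each }M,\qquad\text{and hence}\qquad Q_lh(u_l)^2\to\infty .
\end{equation}

\begin{lemma}\label{lem:repel}
Let component $l$ be concentrated, with $Q_lh(u_l)=1$. Then no component $l'\ne l$ has both
$Q_{l'}h(u_{l'})=1$ and $\alpha_{l'}\asymp\alpha_l$.
\end{lemma}

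\begin{proof}
Suppose that $l'$ does. Join $(b_l,\log\alpha_l)$ to $(b_{l'},\log\alpha_{l'})$ by a segment
with parameter $t\in[0,1]$ and increment $(\delta_b,\delta_s)\ne0$. Write
$u^{(t)},D^{(t)},Q^{(t)}$ for the objects along it. All estimates below are uniform in $t$.

\emph{Step 1: the measures $Q^{(t)}$ are close to each other.}
Choose $S=\{|y|\le y_n\}$ with $y_n\to\infty$, $y_n=o(\alpha_l)$ and $Q^{(0)}(S)\to1$. On $S$
we have $u^{(t)}\to0$ uniformly. Hence $D^{(t)}\ge(1-o(1))\mu(S)$ and $D^{(0)}\sim\mu(S)$. For
fixed $M$, the function $u^{(0)}$ is bounded on $\{|u^{(1)}|\le M\}$, so
$dQ^{(1)}/dQ^{(0)}\le C_M$ there. Markov's inequality now gives
\[
Q^{(1)}(S^c)\le 1/h(M)+C_MQ^{(0)}(S^c).
\]
As $M$ is arbitrary, $Q^{(1)}(S)\to1$ and $D^{(1)}\sim\mu(S)$.

Off $S$ we have $|y|>R$, so the residual keeps its sign along the segment and
$\log|u^{(t)}|$ is concave in $t$. Thus $|u^{(t)}|\ge\min(|u^{(0)}|,|u^{(1)}|)$ off $S$, and
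\begin{equation}\label{eq:dom}
Q^{(t)}\le(1+o(1))\,(Q^{(0)}+Q^{(1)})\quad\text{on }S^c .
\end{equation}
Therefore $Q^{(t)}(S)\to1$ and $D^{(t)}\sim\mu(S)$, and $Q^{(t)}$ is within $o(1)$ of
$\mu(\cdot\mid S)$ in total variation. The two endpoints now have the same properties, so we
may assume that $\alpha_l\le\alpha_{l'}$.

\emph{Step 2: concavity in $b$.}
By Lemma~\ref{lem:score}, $h(u^{(t)})\le C\{1+\min(h(u^{(0)}),h(u^{(1)}))\}$. So
\eqref{eq:dom} gives $Q^{(t)}h(u^{(t)})=O(1)$. Since $\psi^4\le Ch$ and $u^{(t)}\to0$ in
$Q^{(t)}$-probability, we get $Q^{(t)}\psi(u^{(t)})^2\to0$. Also
$Q^{(t)}[XX^\top\psi'(u^{(t)})]\to\Sigma$. By \eqref{eq:derivs}, $\nabla_b^2\Phi$ is negative
definite on the segment for large $n$.

\emph{Step 3: convexity in $s$.}
We have $|u^{(t)}|\le|u^{(0)}|+2R/\alpha_l$. Since $\psi(u)\le2\log(1+u)$ and
$\alpha_l\to\infty$, for large $n$
\[
e^{-A(u^{(t)})}\ge e^{-A(u^{(0)})}(2+|u^{(0)}|)^{-1/2}.
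\]
Also $h(u^{(t)})\ge c'h(u^{(0)})$ where $|u^{(0)}|\ge1$. Hence, for each $M\ge1$,
\[
Q^{(t)}h(u^{(t)})^2\ge c'\inf_{u>M}\frac{h(u)}{(2+u)^{1/2}}\;Q^{(0)}[h(u^{(0)});|u^{(0)}|>M].
\]
The infimum is unbounded in $M$, so \eqref{eq:escape} shows that the left side tends to
infinity. Together with $Q^{(t)}h(u^{(t)})=O(1)$ and $uh'\le3h$, this gives
$\partial_s^2\Phi>0$ on the segment.

\emph{Step 4: contradiction.}
We use the monotone operator of a saddle function \citep{rockafellar1970}. Along the segment
let $\chi(t)=\delta_s\partial_s\Phi-\delta_b^\top\nabla_b\Phi$. The mixed derivatives cancel
in $\chi'$, so
\[
\chi'(t)=\delta_s^2\,\partial_s^2\Phi-\delta_b^\top\nabla_b^2\Phi\,\delta_b>0 .
\]
But $\partial_s\Phi=0$ at both endpoints, and \eqref{eq:b} gives $\chi(0)\ge0\ge\chi(1)$.
\end{proof}

\subsection{Passing from one scale to the next}

Let $d$ be the least index with $\alpha_d\asymp\alpha_k$. Define
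\[
v_i=\sum_{l\ge i}w_l,\qquad \bar q_i=P_nv_i,\qquad \nu_i=\bar q_i^{-1}v_iP_n .
\]
Let $(H_i)$ denote the following three statements:
\begin{enumerate}
\item[(i)] $\log(1/\bar q_i)$ is both $o(\log n)$ and $o(\log\alpha_i)$;
\item[(ii)] $|Y|/\alpha_i\to0$ in $\nu_i$-probability, and $\nu_iXX^\top\to\Sigma$;
\item[(iii)] $v_i\to1$ uniformly on $\{|y|\ge\alpha_i/2\}$.
\end{enumerate}
For $i<d$, define $\Lambda_i$, $z_i>0$ and $T_i$ by
\[
e^{-\Lambda_i}=\sum_{l>i}\frac{\pi_l\alpha_i}{\pi_i\alpha_l},\qquad
A(z_i)=\Lambda_i,\qquad T_i=\alpha_iz_i .
\]
We shall see that $\Lambda_i\to\infty$, and that $T_i$ is the magnitude at which
responsibility passes from component $i$ to the wider ones.

\begin{proposition}\label{prop:step}
Statement $(H_i)$ holds for every $i\le d$. If $\alpha_{\max}=\infty$, then $d=k$ and every
component is concentrated. For each $i<d$ we have $\alpha_{i+1}/\alpha_i\to\infty$,
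$z_i\to\infty$, $T_i=n^{o(1)}$, $\log T_i=o(\Lambda_i)$, and
\begin{equation}\label{eq:rec}
A(z_i)\sim\log\alpha_{i+1},\quad q_i\sim\bar q_i\sim c\alpha_i^{-a}J(z_i),\quad
\bar q_{i+1}\sim cT_i^{-a},\quad a\log\alpha_i\sim\log J(z_i).
\end{equation}
Moreover, for $i<d$, fixed $\eta\in(0,1]$ and large $n$,
\begin{equation}\label{eq:cut}
\begin{aligned}
v_{i+1}&\le e^{-\eta\Lambda_i/2}\,w_i&&\text{on }\{|y|\le(1-\eta)T_i\},\\
w_i&\le e^{-\eta A(u_i)/4}\,v_{i+1}&&\text{on }\{|y|\ge(1+\eta)T_i\}.
\end{aligned}
\end{equation}
The bounds \eqref{eq:cut} remain true if $b_1,\ldots,b_k$ are replaced by any vectors of norm
at most $B$, with the weights and scales unchanged.
\end{proposition}

\begin{proof}
Statement $(H_1)$ holds because $v_1=1$ and $\alpha_1\to\infty$. Assume $(H_i)$, and assume
that $i<d$ or $\alpha_{\max}=\infty$.

\emph{Step 1: component $i$ is alone at its scale.}
For $l\ge i$ let $\omega_l=(\pi_l/\alpha_l)/\sum_{l'\ge i}(\pi_{l'}/\alpha_{l'})$. Along a
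subsequence, fix $l\ge i$ with $\omega_l\ge1/k$. Choose $S=\{|y|\le y_n\}$ with
$y_n=o(\alpha_i)$ and $\nu_i(S)\to1$. We have $w_l\sim\omega_lv_i$ uniformly on $S$, and
$w_l\le v_i$ everywhere. Hence $q_l\sim\omega_l\bar q_i$, and $Q_l-\nu_i\to0$ in total
variation. So $l$ is concentrated.

We claim that $\alpha_l\asymp\alpha_i$. If $\pi_{\min}>0$, this follows from
$\omega_l\ge\omega_i/k$. If $\pi_{\min}=0$, then \eqref{eq:W} gives
$\alpha_l=D_l\sim\mu(S)\le(1+o(1))D_i=(1+o(1))\alpha_i$.

Every component whose scale is comparable to $\alpha_i$ lies strictly below the cap. By
Lemma~\ref{lem:repel}, $l$ is the only such component. So $l=i$. If $\alpha_{\max}=\infty$
and $i=d$, this shows that $d=k$, and the induction ends.

From now on let $i<d$, and drop the subscript from $\Lambda_i,z_i,T_i$. We have shown that
$\alpha_{i+1}/\alpha_i\to\infty$ and $q_i\asymp\bar q_i$. By \eqref{eq:W}, $\pi_l\le C\pi_i$
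for all $l>i$. Therefore
\begin{equation}\label{eq:Llower}
\Lambda\ge\log(\alpha_{i+1}/\alpha_i)-C\to\infty .
\end{equation}
It follows that $z\to\infty$, $\omega_i\to1$ and $q_i\sim\bar q_i$. Note that
$\log z=o(\Lambda)$.

\emph{Step 2: the cutoff.}
On $\{|u_i|\ge1\}$ we have $|u_l|\le o(1)|u_i|$ for $l>i$. By convexity,
\begin{equation}\label{eq:small}
A(u_l)\le o(1)A(u_i)\qquad(l>i,\ |u_i|\ge1).
\end{equation}
Thus $v_{i+1}/w_i\le e^{A(u_i)-\Lambda}$ everywhere, and
$v_{i+1}/w_i\ge e^{(1-o(1))A(u_i)-\Lambda}$ on $\{|u_i|\ge1\}$. If $|y|\le(1-\eta)T$, then
$|u_i|\le(1-\eta/2)z$, so $A(u_i)\le(1-\eta/2)\Lambda$. If $|y|\ge(1+\eta)T$, then
$A(u_i)\ge(1+\eta/2)\Lambda$, so $\Lambda\le(1-\eta/3)A(u_i)$. This proves \eqref{eq:cut}.
The coefficients entered only through $|x^\top b_l|\le R$.

\emph{Step 3: $T=n^{o(1)}$.}
By \eqref{eq:alpha}, $h(u_k)\ge1$ at some observation. Since $h(u)\le2u^2$, (E2) gives
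\begin{equation}\label{eq:apriori}
\alpha_k\le2\bigl(\max_j|Y_j|+R\bigr)\le n^{2/a}.
\end{equation}
By \eqref{eq:W}, $f_k/f_\Theta\le nq_k/\pi_k\le Cn$ at each observation. So at observations
with $|u_i|\ge1$, \eqref{eq:small} gives
\[
w_i\le Cnf_i/f_k\le n^Ce^{-A(u_i)/2}.
\]
Because $A(u)/u\to\infty$, we get $w_i\{1+h(u_i)\}\le1/n$ at observations with
$|u_i|>\log n$. Lemma~\ref{lem:trunc} then yields
\[
q_i=P_nw_ih(u_i)\le C(\alpha_i^{-a}+n^{-1/3})\log^2n+1/n .
\]
Since $q_i=n^{o(1)}$, this forces $\alpha_i=n^{o(1)}$. At observations with
$|Y|>2\alpha_i\log n$ we have $v_{i+1}=v_i-w_i\ge1/2$. Hence $\bar q_{i+1}=n^{o(1)}$ by
\eqref{eq:tail}. Now \eqref{eq:W} and \eqref{eq:apriori} give $e^{-\Lambda}\ge n^{-C}$. So
$z=O(\log n)$ and $T=n^{o(1)}$.

\emph{Step 4: the scale equation.}
Fix $\eta<1/3$. By (iii) and \eqref{eq:cut}, $w_i\to1$ uniformly on
$\{1<|u_i|\le(1-2\eta)z\}$. By \eqref{eq:cut}, $w_ih(u_i)\le o(1)v_{i+1}$ on
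$\{|u_i|>(1+2\eta)z\}$. So Lemma~\ref{lem:trunc} and $q_i=P_nw_ih(u_i)$ give
\[
(1-o(1))\,c\alpha_i^{-a}J((1-2\eta)z)\le q_i\le(1+o(1))\,c\alpha_i^{-a}J((1+2\eta)z)+o(q_i).
\]
The function $J$ is regularly varying and $\eta$ is arbitrary, so
$q_i\sim c\alpha_i^{-a}J(z)$. By (i), $a\log\alpha_i\sim\log J(z)=O(\log z)$. Hence
$\log T=o(\Lambda)$. We also obtain
\begin{equation}\label{eq:Tlower}
T^{-a}\ge c'q_iz^{-2}.
\end{equation}

\emph{Step 5: the mass passed on.}
By \eqref{eq:cut} and \eqref{eq:Tlower},
$P_n[v_{i+1};|Y|\le(1-\eta)T]\le e^{-\eta\Lambda/2}q_i=o(T^{-a})$. By (iii) and
\eqref{eq:cut}, $v_{i+1}\to1$ uniformly on $\{|y|\ge(1+\eta)T\}$. By \eqref{eq:tail}, the band
between these two sets has mass at most $C\eta T^{-a}$. Therefore
\begin{equation}\label{eq:TV}
P_n\bigl|v_{i+1}-\ind\{|Y|>T\}\bigr|=o(T^{-a}),\qquad \bar q_{i+1}\sim cT^{-a}.
\end{equation}

\emph{Step 6: the next scale.}
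We show that $\log(\alpha_{i+1}/\alpha_i)\sim\Lambda$. If $\pi_{\min}>0$, this follows from
the definition of $\Lambda$. Let $\pi_{\min}=0$. On the band
$\{(1-3\eta)z<|u_i|\le(1-2\eta)z\}$ we have $w_i\to1$, and its mass is at least $c'T^{-a}$.
By \eqref{eq:W}, \eqref{eq:small} and \eqref{eq:Tlower},
\[
1=\frac{q_{i+1}}{\pi_{i+1}}=\frac1{q_i}P_n\Bigl[w_i\frac{f_{i+1}}{f_i}\Bigr]
\ge c'z^{-2}\,\frac{\alpha_i}{\alpha_{i+1}}\,e^{(1-o(1))A((1-3\eta)z)} .
\]
Here $A((1-3\eta)z)\sim(1-3\eta)\Lambda$ and $\eta$ is arbitrary. Together with
\eqref{eq:Llower}, this proves the claim. Since $\log\alpha_i=o(\Lambda)$, we get
$\Lambda\sim\log\alpha_{i+1}$, which completes \eqref{eq:rec}.

\emph{Step 7: $(H_{i+1})$.}
We now know that $\log T$ is $o(\log n)$ and $o(\log\alpha_{i+1})$. So (i) follows from
\eqref{eq:TV}, and (iii) follows from Step~5. By \eqref{eq:TV}, $\nu_{i+1}$ is within $o(1)$
of $P_n(\cdot\mid|Y|>T)$ in total variation. Under the latter law, \eqref{eq:tail} shows that
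$|Y|/T$ is tight and that the mean of $XX^\top$ tends to $\Sigma$. This gives (ii).
\end{proof}

\subsection{Solving the recursion}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
Here $d=k$, $w_k=v_k$ and $q_k=\bar q_k$. Consider the equation $q_k=P_nw_kh(u_k)$. By
$(H_k)$, the set $\{|y|\le\alpha_k\}$ contributes $o(q_k)$, and
$w_kh(u_k)\sim h(y/\alpha_k)$ uniformly on its complement. Thus
\begin{equation}\label{eq:top}
nq_k\alpha_k\sim\sum_{j:\,|Y_j|>\alpha_k}|Y_j|\,\psi(|Y_j|/\alpha_k)\le CS_n\log n,
\qquad S_n=\sum_{j\le n}|Y_j| .
\end{equation}

(a) By (E2), $S_n=n^{1/a+o(1)}$. Since $q_k=n^{o(1)}$, \eqref{eq:top} gives
$\alpha_k\le n^{\kappa+o(1)}$. So the largest observation appears in the sum, and it alone
gives $\alpha_k\ge n^{\kappa-o(1)}$.

Fix $\eta\in(0,1)$ and a rational $r\in(a,1)$. The observations with $|Y_j|\le n^{1/a-\eta}$
contribute to $S_n$ at most
\[
n^{(1-r)(1/a-\eta)}\sum_j|Y_j|^r\le n^{1/a-\eta(1-r)+o(1)} .
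\]
They are negligible both in $S_n$ and in \eqref{eq:top}. For the other observations,
$\psi(|Y_j|/\alpha_k)/(\beta\log n)$ lies between $1-\eta-o(1)$ and $1+o(1)$. As $\eta$ is
arbitrary, $nq_k\alpha_k\sim\beta S_n\log n$.

Suppose that $\log\alpha_{i+1}\sim\kappa L_{k-i}$, as we have just proved for $i=k-1$. Then
\eqref{eq:rec} gives $A(z_i)\sim\kappa L_{k-i}$. With \eqref{eq:J} we obtain
\[
z_i\sim\frac{\kappa L_{k-i}}{\beta L_{k-i+1}},\qquad
\frac{q_i}{q_{i+1}}\sim z_i^aJ(z_i)\sim L_{k-i},\qquad
\log\alpha_i\sim\kappa\log z_i\sim\kappa L_{k-i+1}.
\]
By downward induction these relations hold for all $i<k$. The weights follow from
$q_1\sim\bar q_1=1$, and the scales follow from $\alpha_i\sim(c/q_{i+1})^{1/a}/z_i$.

(b) By \eqref{eq:top} and (E2), $q_k\alpha_k\le(\log n)^{2+o(1)}$. By $(H_k)$ the same bound
holds for $\alpha_k$. Conversely, apply Lemma~\ref{lem:trunc} to \eqref{eq:top} with $b=0$
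and $z=\exp(\log^{1-\eta}n)$. This gives $\alpha_k\ge c'(\log n)^{2-2\eta}$ for each
$\eta\in(0,1)$. Hence $\log\alpha_k\sim2L_2$.

Put $r=2(k-i)$ and suppose that $\log\alpha_{i+1}\sim2L_r$. Then $A(z_i)\sim2L_r$ and
$\log z_i\sim L_{r+1}$. By \eqref{eq:J} and \eqref{eq:rec},
\[
\frac{q_i}{q_{i+1}}\sim\tfrac12A(z_i)\log z_i\sim L_rL_{r+1},\qquad
\alpha_i\sim\frac{c\beta}{2q_i}L_{r+1}^2,\qquad \log\alpha_i\sim2L_{r+2}.
\]
Downward induction and $q_1\to1$ finish this case.

(c) The argument splits a repeated component, a device studied by \citet{fukumizu2003}.
Suppose that along some sequence there are local maximizers with positive weights and order
$k<m$. Some merged component $l$ then contains two original components, with weights $\pi'$
and $\pi''$. Add $t/\pi'$ and $-t/\pi''$ to their log-scales, which is feasible for small
$|t|$. At $t=0$ the first derivative of $f_\Theta$ vanishes identically. Since
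$\partial_s\Phi=0$ at component $l$, the second derivative of $P_n\log f_\Theta$ equals
\[
(1/\pi'+1/\pi'')\,e^{\Phi}\,\partial_s^2\Phi
\ge(1/\pi'+1/\pi'')\,e^{\Phi}\,\{Q_lh(u_l)^2-4\}.
\]
By \eqref{eq:escape} this is positive for large $n$, a contradiction.

At every observation, $f_i$ decreases in $\alpha_i$ once $\alpha_i\ge2(\max_j|Y_j|+R)$. So a
global maximizer exists by compactness. If it had a zero weight, we could represent the same
mixture with positive weights and a repeated component. We have just excluded this.
\end{proof}

\section{Proofs for the regression coefficients}\label{app:coef}

Let Assumptions~\ref{ass:tail} and~\ref{ass:sym} hold. Keep the setting of
Appendix~\ref{app:cascade}, and assume that $\alpha_{\max}=\infty$ or $\pi_{\min}>0$. Put
\[
\Delta_l=b_l-\bar b,\qquad \Psi_i=\alpha_iw_i\,x\,\psi(u_i),\qquad
N_n(\alpha)=\frac\alpha n\sum_{j=1}^nX_j\psi(\eps_j/\alpha).
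\]

\subsection{Expansion of the regression equation}

\begin{lemma}\label{lem:expand}
Outside a null set that does not depend on the fixed points, the following holds. Fix
$i\le k$, and put $\iota=\min(i,d)$ and $\rho=\bar q_\iota$. There are symmetric matrices
$M_i$ with $c'\rho I\preceq M_i\preceq C\rho I$ such that, if $\alpha_i=n^{o(1)}$,
\begin{equation}\label{eq:expand}
P_n\Psi_i=-M_i\Delta_i+O(\rho)\sum_{l<\iota}\|\Delta_l\|+o(\rho).
\end{equation}
If $i=k$ and $\alpha_{\max}=\infty$, then \eqref{eq:expand} holds with left side
$P_n\Psi_k-N_n(\alpha_k)$, whatever the size of $\alpha_k$.
\end{lemma}

\begin{proof}
Let $\omega=(\pi_i/\alpha_i)/\sum_{l\ge\iota}(\pi_l/\alpha_l)$. Then $\omega\ge c'$. Indeed
$\omega\to1$ if $i<d$, and for $i\ge d$ we have either $d=k$ or $\pi_{\min}>0$. If $\iota=1$,
then $\rho=1$ and $w_i-\omega\to0$ uniformly on bounded sets. If $\iota\ge2$, put
$T=T_{\iota-1}$. Proposition~\ref{prop:step} gives $\rho\sim cT^{-a}$, $T=o(\alpha_\iota)$ and
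\begin{equation}\label{eq:wi}
w_i\le e^{-\Lambda_{\iota-1}/4}\le T^{-4}\ \text{ on }\{|y|\le T/2\},\qquad
w_i\ge c'\ \text{ on }\{2T\le|y|\le3T\}.
\end{equation}
For the second bound, note that on this set $v_\iota\to1$ by \eqref{eq:cut} and
$w_i\sim\omega v_\iota$. These statements about $w_i$ hold uniformly when the coefficients
vary in the ball and the weights and scales are kept fixed.

\emph{Step 1: replacing the true lines by their average.}
Let $P^0$ be the law of $(X,X^\top\bar b+\eps)$, and put $t_r=x^\top(b_r^\star-\bar b)$. Since
$\sum_r\pi_r^\star t_r=0$, the conditional densities of $Y-x^\top\bar b$ under $P$ and $P^0$
differ by
\[
\gamma_x(t)=\sum_r\pi_r^\star t_r^2\int_0^1(1-\tau)\,g''(t-\tau t_r)\,d\tau .
\]
Thus $|\gamma_x(t)|\le C(1+|t|)^{-a-3}$, and $\gamma_x$ integrates every affine function to
zero. Also $\|\Psi_i\|\le C(1+|y|)w_i$. If $\iota\ge2$, then \eqref{eq:wi} gives
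$(P-P^0)\Psi_i=O(T^{-a-1})$. If $\iota=1$, then $\Psi_i-\omega x(y-x^\top b_i)\to0$ pointwise,
and dominated convergence applies. In both cases $(P-P^0)\Psi_i=o(\rho)$.

\emph{Step 2: linearization.}
Replace each $b_l$ by $\bar b+\tau\Delta_l$, where $\tau\in[0,1]$. At $\tau=0$ we have
$P^0\Psi_i=0$ by symmetry. Moreover,
\begin{equation}\label{eq:dPsi}
\frac{d\Psi_i}{d\tau}=-w_i\psi'(u_i)\,xx^\top\Delta_i
+\sum_{l\ne i}w_iw_l\,\psi(u_i)\,xx^\top
\Bigl\{\psi(u_i)\Delta_i-\frac{\alpha_i}{\alpha_l}\psi(u_l)\Delta_l\Bigr\}.
\end{equation}
Define $M_i=\int_0^1P^0[w_i\psi'(u_i)XX^\top]\,d\tau$. The bounds on $w_i$ above give
$c'\rho I\preceq M_i\preceq C\rho I$.

For $l\ge\iota$ we have $\alpha_i\le C\alpha_l$ and
\[
P^0\psi(u_l)^2\le C\alpha_l^{-a}\int_0^\infty\psi(t)\psi'(t)t^{-a}\,dt=O(\alpha_\iota^{-a})=o(\rho),
\]
by $(H_\iota)$. By the Cauchy--Schwarz inequality, the terms of \eqref{eq:dPsi} that contain
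$\psi(u_i)^2$, or $\psi(u_i)\psi(u_l)$ with $l\ge\iota$, contribute $o(\rho)$.

For $l<\iota$ it remains to show that
\begin{equation}\label{eq:cross}
P^0\bigl[w_iw_l\,\alpha_i|\psi(u_i)|\,|\psi(u_l)|/\alpha_l\bigr]=O(\rho).
\end{equation}
The set $\{|y|\le T/2\}$ contributes $O(T^{-2})$, by \eqref{eq:wi}. On its complement,
$\alpha_i|\psi(u_i)|\,g(y-x^\top\bar b)\le CT^{-a}$. Put $\zeta=w_i/w_l$, so that
$w_iw_l\le\zeta/(1+\zeta)^2$. For $|y|>T/2$ we have $|u_i|\le|u_l|$ and
$\alpha_i\ge2\alpha_l$. Hence
\[
\partial_y\log\zeta=\psi(u_l)/\alpha_l-\psi(u_i)/\alpha_i
\]
has the sign of $y$ and has modulus at least $|\psi(u_l)|/(2\alpha_l)$. A change of variables
on each half-line gives
\[
\int_{|y|>T/2}w_iw_l\,\frac{|\psi(u_l)|}{\alpha_l}\,dy\le4\int_0^\infty\frac{d\zeta}{(1+\zeta)^2}=4 .
\]
This proves \eqref{eq:cross}. Integrating \eqref{eq:dPsi} and using Step~1, we see that
$P\Psi_i$ equals the right side of \eqref{eq:expand}. No bound on $\alpha_i$ has been used.

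\emph{Step 3: sampling error.}
Regard $P$ and $P_n$ as laws of $(X,Y,\eps)$. Let
$\widetilde\Psi_k=\Psi_k-\alpha_kX\psi(\eps/\alpha_k)$, so that
$P\widetilde\Psi_k=P\Psi_k$. Let $\phi$ be $\Psi_i$ or $\widetilde\Psi_k$, multiplied by
$\ind\{|Y|\le n^{2/a}\}$. Let the parameters range over $\pi_l\in[1/n,1]$,
$\alpha_l\in[1,n^{2/a}]$ and $\|b_l\|\le B$. By \eqref{eq:W}, \eqref{eq:apriori} and
Proposition~\ref{prop:step}, this range eventually contains our fixed points.

In the supremum norm, $\phi$ is Lipschitz in the parameters with constant $n^C$. Apply
Hoeffding's inequality at each point of an $n^{-C-2}$-net, which has polynomial size. The
Borel--Cantelli lemma shows that almost surely, for large $n$ and all these $\phi$,
\[
\|(P_n-P)\phi\|\le n^{-1/3}(1+\|\phi\|_\infty).
\]
If $\alpha_i=n^{o(1)}$, the truncated $\Psi_i$ is bounded by $C\alpha_i\log n=n^{o(1)}$. If
$\alpha_{\max}=\infty$, then $\psi'\le2$ and \eqref{eq:cut} give
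\[
\|\widetilde\Psi_k\|\le C+C(1+|Y|)\sum_{l<k}w_l\le C+C\sum_{l<k}T_l=n^{o(1)} .
\]
In both cases the truncation eventually affects no observation, and it changes the
expectation by $O(1/n)$. So the sampling error is at most $n^{-1/3+o(1)}=o(\rho)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:merge}}

\begin{proof}
Taking $b=\bar b$ in \eqref{eq:b} gives $\langle P_n\Psi_i,\Delta_i\rangle\ge0$. If
$\alpha_i=n^{o(1)}$, then \eqref{eq:expand} yields
$\|\Delta_i\|\le C\sum_{l<\iota}\|\Delta_l\|+o(1)$. By induction on $i$, we have
$\Delta_i\to0$ for every component with $\alpha_i=n^{o(1)}$. Part (a) now follows from
Theorem~\ref{thm:cascade}.

If (b) failed, we could choose caps $M\to\infty$, sample sizes $n\ge e^M$ and fixed points
with $\max_i\|\Delta_i\|$ bounded away from zero. All their scales are at most $\log n$. Pass
to a subsequence on which the order is constant and the scale ratios converge. The previous
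paragraph then gives a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:critical}}

\begin{proof}
Let $\rho_n=1/(L_1\cdots L_{k-1})$. By Theorems~\ref{thm:cascade} and~\ref{thm:merge} and
Lemma~\ref{lem:expand}, almost surely $q_k\sim\rho_n$ and
\begin{equation}\label{eq:last}
P_n\Psi_k=N_n(\alpha_k)-M_k\Delta_k+o(\rho_n).
\end{equation}
We first find the limit law of $N_n(\alpha_k)$. Put
\[
\widetilde\alpha=\frac{\beta\log n}{n\rho_n}\sum_{j\le n}|\eps_j|,\qquad
\sigma_n=\frac{n^\kappa\log n}{\rho_n},\qquad
W_n(s)=\Bigl(\frac{\widetilde\alpha^a}n\Bigr)^{1/2}\sum_{j\le n}X_j\psi(e^{-s}\eps_j/\widetilde\alpha).
\]
Since $Y-\eps$ is bounded, Theorem~\ref{thm:cascade}(a) gives $\alpha_k/\widetilde\alpha\to1$
almost surely. Since $n^{-1/a}\sum_j|\eps_j|$ converges to a positive stable law,
$\log(\widetilde\alpha/\sigma_n)$ is tight.

As $\alpha\to\infty$, integration by parts and dominated convergence give
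$\E\psi(\eps/\alpha)^2\sim cV\alpha^{-a}$ and $\E\psi(\eps/\alpha)^4=O(\alpha^{-a})$. Also
$n\sigma_n^{-a}=n^{a+o(1)}\to\infty$. So for each fixed $t>0$, Chebyshev's inequality gives
\[
\frac{\sigma_n^a}n\sum_jX_jX_j^\top\psi\{\eps_j/(t\sigma_n)\}^2\to cVt^{-a}\Sigma
\]
in probability. The left side is monotone in $t$ as a quadratic form, so the convergence is
locally uniform in $t$. Hence, in probability,
\[
\Gamma_n:=\frac{\widetilde\alpha^a}n\sum_jX_jX_j^\top\psi(\eps_j/\widetilde\alpha)^2\to cV\Sigma .
\]

Let $\mathcal G_n$ be generated by $(X_j,|\eps_j|)_{j\le n}$. Given $\mathcal G_n$, the number
$\widetilde\alpha$ is fixed and the signs of the $\eps_j$ are independent and uniform. So
$W_n(0)$ is conditionally a sum of independent centered vectors with total covariance
$\Gamma_n$. By (E2), each summand has norm at most $n^{-a/2+o(1)}$. Lindeberg's theorem gives
$W_n(0)\Rightarrow N(0,cV\Sigma)$.

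The function $u\psi'(u)$ is odd. So Lemma~\ref{lem:score} gives
$\E\{\|W_n'(s)\|^2\mid\mathcal G_n\}\le C\tr\Gamma_n$ for $|s|\le1$. For $\eta\le1$ it follows
that
\[
\E\Bigl\{\sup_{|s|\le\eta}\|W_n(s)-W_n(0)\|\Bigm|\mathcal G_n\Bigr\}\le C\eta(\tr\Gamma_n)^{1/2}.
\]
We may therefore evaluate $W_n$ at $s=\log(\alpha_k/\widetilde\alpha)\to0$, and we obtain
\begin{equation}\label{eq:clt}
\sqrt n\,\alpha_k^{a/2-1}N_n(\alpha_k)\Rightarrow N(0,cV\Sigma).
\end{equation}
In particular, $\|N_n(\alpha_k)\|/\rho_n$ has exact order in probability
\[
r_n=\frac{\sigma_n^{1-a/2}}{\sqrt n\,\rho_n}
=n^{(a^2-4a+2)/(2a)}(\log n)^{1-a/2}\rho_n^{-(2-a/2)} .
\]
This tends to zero if $a>2-\sqrt2$. It tends to infinity if $a\le2-\sqrt2$, where the
logarithms decide the case of equality.

(a) From \eqref{eq:last} and $\langle P_n\Psi_k,\Delta_k\rangle\ge0$ we get
$\|\Delta_k\|\le C\|N_n(\alpha_k)\|/\rho_n+o(1)$, which tends to zero in probability.

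(b) Now $P_n\Psi_k=N_n(\alpha_k)+O(\rho_n)$, and the first term dominates. With probability
tending to one $P_n\Psi_k\ne0$, and then \eqref{eq:b} forces
$b_k=B\,P_n\Psi_k/\|P_n\Psi_k\|$. The limit follows from \eqref{eq:clt}.

(c) Here $w_1=1$ and $\rho_n=1$. By (a), $b_1$ is in the interior of the ball with
probability tending to one. Then $P_n\Psi_1=0$, which can be written as
\[
N_n(\alpha_1)=\Bigl\{P_nXX^\top\int_0^1\psi'\Bigl(\frac{\eps-\tau X^\top\Delta_1}{\alpha_1}\Bigr)d\tau\Bigr\}\Delta_1 .
\]
The matrix in braces tends to $\Sigma$, because $\alpha_1\to\infty$ and $\psi'$ is bounded and
continuous. Both claims follow from \eqref{eq:clt} and the formula for $r_n$.
\end{proof}

\end{document}
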